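# CONVEX MODEL SPACES IN WASSERSTEIN SPACE: MAXIMALITY OF THE GAUSSIANS AND A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all closed subsets of the Wasserstein space over $\mathbb R^d$, $d\ge3$, which contain the Gaussian laws of rank one and contain a barycenter of any two of their elements. There are exactly $d+2$ of them: the Gaussians of rank at most $k$ for $k=1,\dots,d$, the centrally symmetric laws, and the whole space. No invariance, smoothness or finite dimensionality is assumed. In particular the Gaussians and any single asymmetric law generate a dense set by repeated barycenters. We obtain the analogous classification when the Gaussian is replaced by any regular univariate law. As a consequence, a lower semicontinuous displacement convex functional which is finite at one asymmetric law has the same supremum over the Gaussians as over all laws.

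**Keywords:** Wasserstein barycenter, geodesic convexity, Bures–Wasserstein space, elliptical distributions, Bayesian learning, monotone rearrangement.

## 1. Introduction

Consider a set $\mathcal M$ of probability measures on $\mathbb R^d$, regarded as models, and a posterior law on $\mathcal M$. Backhoff-Veraguas, Fontbona, Rios and Tobar [5] proposed the Wasserstein barycenter of the posterior as an estimator. One of their reasons is that it can retain the shape of the models: a barycenter of Gaussians is Gaussian, whereas a model average is not. Geodesically convex sets of models also enter the convergence analysis of their stochastic gradient method [5, 6]. This work asks how far the Gaussian model can be enlarged while remaining closed under barycenters. One might wish to admit, for instance, a little skewness, a bounded kurtosis, or a small distance to normality.

On the line there are many such enlargements, because barycenters are averages of quantile functions; see [5, Section 5.1] and the recent study [17]. In higher dimension the Gaussians, and more generally the elliptical laws with a fixed generator, are known to be geodesically convex [1, 10, 14, 16]. Other location-scatter families are discussed in [3, 2]. The negative results known to us concern one property at a time. Convexity of the support and log-concavity can be lost along geodesics [15], and so can Poincaré and transport inequalities [11]. Numerical evidence for the loss of ellipticity is given in [8]. These examples leave open whether some other enlargement would succeed.

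Our first and main contribution, Theorem 3.1, settles the question for $d\ge3$. We assume only that a closed, geodesically convex set contains the copies of one regular univariate law on every line, and we list all such sets. For the Gaussian model the conclusion is that

$$\{\text{Gaussian laws}\}\subset\{\text{centrally symmetric laws}\}\subset\mathcal W_2(\mathbb R^d)$$

are the only possibilities. The set is not assumed to be invariant under any transformation, so the theorem applies to the hull of the Gaussians and one further law, however close to normal that law is.

The second contribution, Theorem 3.6, is a maximum principle for displacement convex functionals. Here the absence of an invariance hypothesis is essential, since the sets involved are arbitrary sublevel sets.

The proof rests on the instability of optimal transport between nearly orthogonal lines, which turns a small deviation from normality into a large one (Section 4). A third dimension then allows us to produce every symmetric coupling of two Gaussians (Section 6), with the help of a rigidity result for subspaces of $L^2$ (Appendix A). A folding construction passes from these couplings to laws with arbitrary marginals (Section 5). In the plane we obtain a partial result, Theorem 3.2.

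We fix some notation. We write $\mathcal W_2=\mathcal W_2(\mathbb R^d)$, and $X\in\mathcal M$ means that the law of $X$ belongs to $\mathcal M$. Probability spaces are enlarged as needed to realize couplings. The letter $U$ denotes a uniform variable on $(0,1)$. A function on $(0,1)$ is *odd* if $f(1-s)=-f(s)$ and *even* if $f(1-s)=f(s)$. We put $\chi(s)=\operatorname{sign}(s-\frac12)$. The *rank* of an atomless real random variable $f$ is $F_f(f)$, where $F_f$ is its distribution function.

Two elementary facts are used repeatedly. If $f$ is atomless, then so is $g+cf$ for all but countably many $c$, because for an independent copy $(f',g')$ the events $\{g+cf=g'+cf'\}$ are a.s. disjoint. Also, two nondecreasing functions of the same real variable agree a.s. if they have the same law.

## 2. Model spaces closed under barycenters

**2.1. Convex model spaces.** The following facts are standard; see [4, Chapters 6 and 7]. Constant-speed geodesics of $\mathcal W_2$ are the laws of $(1-t)X+tY$ with $(X,Y)$ an optimal coupling. An optimal coupling has monotone support, and it remains optimal when either variable is multiplied by a positive number. Couplings whose marginals converge in $W_2$ are relatively compact, and limits of optimal couplings are optimal. On the line, optimal means comonotone.

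**Definition 2.1.** A *convex model space* is a closed set $\mathcal M\subseteq\mathcal W_2$ which contains at least one barycenter of $\frac12\delta_\mu+\frac12\delta_\nu$, that is, one midpoint, for all $\mu,\nu\in\mathcal M$.

By taking midpoints repeatedly, any two elements of $\mathcal M$ are joined by a geodesic in $\mathcal M$. Requiring just one midpoint makes our hypothesis as weak as possible. It is also the appropriate notion for degenerate Gaussians, since all couplings of laws on orthogonal lines are optimal. If a set which is not closed, such as a set of densities, has the midpoint property, then its closure is a convex model space.

The set $\mathcal S$ of laws which are centrally symmetric about their mean is a convex model space. Indeed, an optimal coupling of two centered symmetric laws may be averaged with its reflection.

**2.2. Needles and elliptical families.**

**Definition 2.2.** A real random variable $\xi$ with finite variance is *regular* if its quantile function is locally bi-Lipschitz on $(0,\frac12)$ and on $(\frac12,1)$. The *needles* of a real random variable $\xi$ are the laws of $b+\xi u$, with $b,u\in\mathbb R^d$.

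A law with finite variance is regular if it has a density which is continuous and positive on an open interval and zero elsewhere. The same holds for a symmetric unimodal density. This covers the marginals of log-concave densities, and of elliptical densities with finite variance when $d\ge3$.

Suppose that $\xi$ is symmetric. Let $\kappa$ be the largest $k\le d$ for which $\xi-\mathbb E\xi$ has the law of a coordinate of a spherically symmetric vector $Z_k$ in $\mathbb R^k$. For $k\le\kappa$ the law of $Z_k$ is unique, and we set

$$\mathcal E_k(\xi):=\{\operatorname{law}(b+AZ_k):\ b\in\mathbb R^d,\ A\in\mathbb R^{d\times k}\}.$$

These closed sets are convex model spaces. Given $A_0,A_1$, choose an orthogonal matrix $O$ such that $B=A_0^\top A_1O$ is symmetric positive semidefinite. Every coupling $(Z,Z')$ of two copies of $Z_k$ satisfies $\mathbb E[Z\cdot BZ']\le\mathbb E[Z\cdot BZ]$. Hence $(A_0Z_k,A_1OZ_k)$ is optimal.

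## 3. The classification and its consequences

**3.1. Main result.** We show that the examples just described are the only ones.

**Theorem 3.1.** *Let $d\ge3$, and let $\mathcal M$ be a convex model space containing the needles of a regular variable $\xi$. If $\xi$ is symmetric, then $\mathcal M$ is one of the sets*

$$\mathcal E_1(\xi)\subset\dots\subset\mathcal E_\kappa(\xi)\subset\mathcal S\subset\mathcal W_2 .$$

*If $\xi$ is not symmetric, then $\mathcal M=\mathcal W_2$.*

For Gaussian $\xi$ we have $\kappa=d$, which gives $d+2$ sets. For uniform $\xi$, the vector $Z_3$ is uniform on a sphere. Being singular and atomless, it is not a marginal of a spherical law on $\mathbb R^4$. Thus for every $d\ge3$ exactly five convex model spaces contain the uniform laws on segments.

**Theorem 3.2.** *Let $d=2$, and let $\mathcal M$ be a convex model space containing the needles of a regular variable $\xi$. Suppose that $\xi$ is not symmetric, or that $\mathcal M$ also contains the needles of a variable whose law is not an affine image of that of $\xi$. Then $\mathcal M=\mathcal S$ or $\mathcal M=\mathcal W_2$.*

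Both theorems are proved at the end of Section 6.

**Remark 3.3.** Some condition on $\xi$ is necessary. For each even $N$, the uniform laws on $N$ points, with repetitions allowed, form a convex model space containing the needles of a random sign. Theorem 3.1 also fails for $d=1$, where every closed convex set of quantile functions defines a convex model space. We do not know whether it holds for $d=2$ beyond the cases in Theorem 3.2.

**3.2. Models which contain their barycenter estimators.**

**Corollary 3.4.** *Let $d\ge3$, and let $\mathcal M\subseteq\mathcal W_2$ be closed and contain the nondegenerate Gaussians. The following are equivalent:*

1. *$\mathcal M$ is a convex model space;*
2. *every $\Pi\in\mathcal W_2(\mathcal W_2)$ concentrated on $\mathcal M$ has a barycenter in $\mathcal M$;*
3. *$\mathcal M$ is the set of all Gaussians, or $\mathcal S$, or $\mathcal W_2$.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Theorem 3.1. Assume (3), and let $\mu$ be a barycenter of $\Pi$, which exists by [13]. In the Gaussian case, replace $\mu$ by the Gaussian with the same mean and covariance. This does not increase its distance to any Gaussian, since couplings can be replaced in the same way [10]. In the symmetric case, means split off from $W_2^2$, so all laws may be taken centered. The equal mixture of $\mu$ and its reflection is then a barycenter, by convexity of transport costs. $\square$

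**Corollary 3.5.** *Let $d\ge2$ and let $m$ be a log-concave density which is not elliptical. Starting from the invertible affine images of $m$, take midpoints repeatedly. The resulting set is dense in $\mathcal S$ if $m$ is symmetric, and dense in $\mathcal W_2$ otherwise.*

*Proof.* Its closure is a convex model space containing the needles of every marginal of $m$. These marginals are regular. They are not all affine images of one symmetric law, since $m$ would then be elliptical. Apply Theorems 3.1 and 3.2, recalling that midpoints of densities are unique and have densities. $\square$

For example, every law in $\mathcal W_2(\mathbb R^2)$ is a limit of iterated midpoints of uniform laws on triangles.

**3.3. A maximum principle.** Call $F:\mathcal W_2\to(-\infty,\infty]$ *displacement convex* if any two laws are joined by some geodesic along which $F$ is convex.

**Theorem 3.6.** *Let $F$ be lower semicontinuous and displacement convex. Suppose that $d\ge3$ and $F$ is finite at some law outside $\mathcal S$, or that $d=2$ and $F$ is finite everywhere. Then, for every regular $\xi$,*

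$$\sup_{\mathcal W_2}F=\sup_{\text{needles of }\xi}F=\sup_{\text{nondegenerate Gaussians}}F .$$

In particular, no finite, lower semicontinuous index of non-normality is displacement convex when $d\ge2$. On the line, the distance to the set of Gaussians is such an index. The proof is also given at the end of Section 6.

## 4. On the operations available in a convex model space

For the rest of the article we work under:

**Assumption 4.1.** $d\ge2$, and $\mathcal M$ is a convex model space containing the needles of a regular variable $\xi$.

**4.1. Sums and needles.** Define the closed cone

$$\mathcal C:=\{\operatorname{law}(X):\ tX\in\mathcal M\text{ for all }t\ge0\}\subseteq\mathcal M .$$

**Lemma 4.2.** *If $X\in\mathcal M$, then $tX\in\mathcal M$ for $t\in[0,1]$. If $\mu\in\mathcal M$ and $\nu\in\mathcal C$, then $X+Y\in\mathcal M$ for some optimal coupling $(X,Y)$ of $\mu$ and $\nu$. If also $\mu\in\mathcal C$, one can have $X+Y\in\mathcal C$.*

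*Proof.* The first claim follows from the unique geodesic to $\delta_0\in\mathcal M$. For the second, join $\mu$ within $\mathcal M$ to the dilate of $\nu$ by $1/s$. At time $s$ we obtain $(1-s)X_s+Y_s\in\mathcal M$, with $(X_s,Y_s)$ optimal for $\mu,\nu$. Let $s\to0$ along a subsequence. If $\mu\in\mathcal C$, we get for each $n$ an optimal coupling with $n(X_n+Y_n)\in\mathcal M$. Then $t(X_n+Y_n)\in\mathcal M$ for $t\le n$, and we pass to a limit again. $\square$

Dirac masses belong to $\mathcal C$, so $\mathcal M$ and $\mathcal C$ are translation invariant. Let

$$\mathcal Q:=\{q\in L^2(0,1)\text{ nondecreasing}:\ q(U)u\in\mathcal C\text{ for all }u\in\mathbb R^d\}.$$

By Lemma 4.2 this is a closed convex cone. It contains the constants and is preserved by $q\mapsto-q(1-\cdot)$. If $q_\xi$ is the quantile function of $\xi$, we let $Q\in\mathcal Q$ be $q_\xi-q_\xi(1-\cdot)$, normalized in $L^2$. Thus $Q$ is odd, strictly increasing, and locally bi-Lipschitz on $(0,\frac12)$.

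Lemma 4.2 allows us to *add a needle*. Given $X\in\mathcal M$, $q\in\mathcal Q$ and $w\ne0$, there is a variable $\zeta$ with quantile function $q$, comonotone with $w\cdot X$, such that $X+\zeta w\in\mathcal M$. The same holds with $\mathcal C$ in place of $\mathcal M$.

Let $\zeta$ have quantile function $q$ and be comonotone with a real variable $f$. If $\zeta$ is a function of $f$, we say that $N_q(f)$ *is defined*, and put $N_q(f):=\zeta$. For atomless $f$ we have $N_q(f)=q(F_f(f))$.

**4.2. Amplification.** The variable $N_q(f)$ does not depend on the scale of $f$. Adding a needle therefore brings an arbitrarily thin structure to full size.

**Lemma 4.3.** *Let $v_1,\dots,v_k$ be orthonormal, $X^n\in\mathcal M$ and $\lambda_{n,j}>0$. Suppose that*

$$(X^n,\lambda_{n,1}v_1\cdot X^n,\dots,\lambda_{n,k}v_k\cdot X^n)\longrightarrow(Y,f_1,\dots,f_k)\quad\text{in }W_2,\tag{4.1}$$

*and that either $Y=0$ or all $X^n\in\mathcal C$. If $q_j\in\mathcal Q$ and each $N_{q_j}(f_j)$ is defined, then $Y+\sum_jN_{q_j}(f_j)v_j\in\mathcal C$.*

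*Proof.* Add needles to $X^n$ in the directions $v_1,\dots,v_k$ successively. Each addition leaves the other coordinates unchanged. We obtain $X^n+\sum_j\zeta^n_jv_j\in\mathcal M$, with $\zeta_j^n$ comonotone with $v_j\cdot X^n$. Along a subsequence the vectors in (4.1) converge jointly with the $\zeta^n_j$. Comonotonicity passes to the limit, so $Y+\sum_jN_{q_j}(f_j)v_j\in\mathcal M$. Dilates are obtained by replacing $q_j$ with $tq_j$ and, when $Y\neq0$, replacing $X^n$ with $tX^n$. $\square$

The choice $X^n=X/n$ gives, whenever the terms are defined,

$$X\in\mathcal M\quad\Longrightarrow\quad\sum_jN_{q_j}(v_j\cdot X)\,v_j\in\mathcal C.\tag{4.2}$$

**4.3. Addition of thin perturbations.** For $Y\in\mathcal C$, consider the square-integrable maps $F$ with $Y+tF(Y)\in\mathcal C$ for all $t\ge0$. Let $D(Y)$ be the set of finite sums of the corresponding vectors $F(Y)$. The next lemma is related to the convergence of Brenier maps to the Knothe rearrangement for degenerating costs [7].

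**Lemma 4.4.** *Let $v_1,\dots,v_k$ be orthonormal and a.s. orthogonal to $Y\in\mathcal C$, and let $F\in D(Y)$. Then (4.1) holds with $f_j=v_j\cdot F$, for some $X^n\in\mathcal C$ and $\lambda_{n,j}>0$.*

*Proof.* Write $F=\sum_{i\le m}F_i(Y)$ as in the definition. For $\varepsilon>0$, Lemma 4.2 gives copies $Y_1,\dots,Y_m$ of $Y$ such that

$$X^\varepsilon:=\frac1m\sum_{i\le m}\big(Y_i+\varepsilon F_i(Y_i)\big)\in\mathcal C,$$

each summand being optimally coupled with the average of the preceding ones. By induction on $i$, we have $\|Y_i-Y_1\|_2\to0$ as $\varepsilon\to0$. Indeed, both marginals of the $i$-th coupling converge to the law of $Y$, so its cost tends to zero. Approximating $F_i$ in $L^2(\operatorname{law}Y)$ by Lipschitz maps gives $\|F_i(Y_i)-F_i(Y_1)\|_2\to0$. Since $v_j\cdot Y_i=0$, the claim follows with $\lambda=m/\varepsilon$. $\square$

For a unit vector $v$ orthogonal to $Y$, let $K(Y,v)$ be the closure in $L^2$ of $\{v\cdot F:F\in D(Y)\}$. It is a convex cone of functions of $Y$. Lemmas 4.3 and 4.4 and a diagonal argument give, for $q\in\mathcal Q$,

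$$f\in K(Y,v),\ N_q(f)\text{ defined}\quad\Longrightarrow\quad Y+tN_q(f)v\in\mathcal C\ \text{ for all }t\ge0.\tag{4.3}$$

In particular $N_q(f)\in K(Y,v)$. The closed linear space

$$V(Y,v):=K(Y,v)\cap(-K(Y,v))$$

contains the constants. Since $Q$ is odd, it contains $N_Q(f)$ for each of its atomless elements $f$. Such spaces are described by the following result, proved in Appendix A.

**Proposition 4.5.** *Let $Q\in L^2(0,1)$ be odd and strictly increasing. Let $V\subseteq L^2(0,1)$ be a closed subspace which contains $1$ and $Q$, and contains $N_Q(f)$ for every atomless $f\in V$. Then $V$ is $\operatorname{span}(1,Q)$, or the sum of the constants and the odd functions, or $L^2(0,1)$.*

Call a measure-preserving map $\tau$ of $(0,1)$ *symmetric* if $\tau(1-s)=1-\tau(s)$ a.e.

**Definition 4.6.** An orthonormal pair $(u,v)$ is *free* if $Q(U)u+Q(\tau(U))v\in\mathcal M$ for every symmetric $\tau$. It is *totally free* if this holds for every measure-preserving $\tau$.

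By (4.2), for the same maps $\tau$ we then have

$$q(U)u+q'(\tau(U))v\in\mathcal C\qquad\text{for all }q,q'\in\mathcal Q.\tag{4.4}$$

**Lemma 4.7.** *Let $(u,v)$ be orthonormal and let $Y\in\mathcal C$ be orthogonal to $v$. Suppose that $u\cdot Y$ is atomless with rank $U$, and that $V(Y,v)$ contains $Q(U)$ and $\varphi(U)$, where $\varphi\notin\operatorname{span}(1,Q)$. Then $(u,v)$ is free. If $\varphi$ is even, then $(u,v)$ is totally free.*

*Proof.* Apply Proposition 4.5 to $\{f:f(U)\in V(Y,v)\}$. It shows that $Q(\tau(U))\in V(Y,v)$ for all symmetric $\tau$, and for all $\tau$ if $\varphi$ is even. By (4.3), $Y+Q(\tau(U))v\in\mathcal C$. Now apply (4.2) with the directions $u,v$. $\square$

## 5. From couplings to arbitrary laws

Free pairs provide many joint laws, but with prescribed marginals. Since $\mathcal M$ is not assumed invariant under linear maps, we cannot project these laws to obtain new marginals. Instead, we add a curve to its mirror image.

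**Proposition 5.1.** *If all orthonormal pairs are free, then $\mathcal S\subseteq\mathcal M$. If all are totally free, then $\mathcal M=\mathcal W_2$.*

Throughout this section we assume one of these two hypotheses. A measure-preserving map is called *admissible* if it is symmetric in the first case, and always in the second. We say that $q$ *dominates* $f$ if $|f(s)-f(t)|\le|q(s)-q(t)|$ for all $s,t$ outside a null set.

**5.1. Folding.**

**Lemma 5.2.** *Let $q,q'\in\mathcal Q$ with $q$ strictly increasing, and let $\tau$ be admissible. If $q$ dominates $f=q'\circ\tau$, then $q\pm f/7\in\mathcal Q$.*

*Proof.* Take any orthonormal $e_1,e_2$ and $b\in\{\frac37,-\frac37\}$. Put $\alpha=3q+bf$, $\beta=q-3bf$, and

$$x_\pm:=\alpha e_1\pm\beta e_2=q\,(3e_1\pm e_2)+bf\,(e_1\mp3e_2).$$

The last two vectors are orthogonal, so $x_\pm(U)\in\mathcal C$ by (4.4). Increments over an interval satisfy $\Delta\alpha\ge\frac{18}7\Delta q$ and $|\Delta\beta|\le\frac{16}7\Delta q$. Hence

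$$(x_+(s)-x_+(s'))\cdot(x_-(t)-x_-(t'))>0\qquad\text{for }s>s',\ t>t'.$$

A monotone coupling of the two curves must therefore couple their parameters comonotonically. Thus $(x_+(U),x_-(U))$ is the only optimal coupling. Lemma 4.2 gives $2\alpha(U)e_1\in\mathcal C$, and $e_1$ was arbitrary. $\square$

**Lemma 5.3.** *Let $\mathcal H:=\mathcal Q-\mathcal Q$.*

(a) *If $q'\in\mathcal Q$, $\tau$ is admissible, and some element of $\mathcal Q$ dominates $q'\circ\tau$, then $q'\circ\tau\in\mathcal H$.*

(b) *Every nondecreasing element of $\mathcal H$ belongs to $\mathcal Q$.*

*Proof.* For (a), add $Q$ to the dominating function and use Lemma 5.2. For (b), let $g=q_1-q_2$ be nondecreasing, with $q_i\in\mathcal Q$. Put $g_t=g+\delta Q+tq_2$ with $\delta>0$. Then $g_1\in\mathcal Q$, and $g_t$ dominates $tq_2$. By Lemma 5.2 with $\tau$ the identity, $g_t\in\mathcal Q$ implies $g_{6t/7}\in\mathcal Q$. Iterate, and then let $\delta\to0$. $\square$

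**5.2. Univariate laws.**

**Lemma 5.4.** *The cone $\mathcal Q$ contains all odd nondecreasing functions in $L^2$. In the totally free case it contains all nondecreasing functions in $L^2$.*

*Proof.* We first create jumps. Let $\Lambda(x)=\operatorname{dist}(x,2\mathbb Z)$. For $\theta\in[0,2]$ and $0<\varepsilon\le\frac12$, define a continuous path $T_{\theta,\varepsilon}:[0,1]\to[0,1]$ in three stages:

- it rises from $0$ to $\Lambda(\theta)$ at speed $1/\varepsilon$;
- it follows $\Lambda(\theta+x)$, $0\le x\le2$, at speed $2/(1-\varepsilon)$;
- it rises from $\Lambda(\theta)$ to $1$ at speed $1/\varepsilon$.

This map is Lipschitz, preserves Lebesgue measure, fixes $0$ and $1$, and has slopes at least $-4$.

Fix $0<a<b<\frac12$. Transfer $T_{\theta,\varepsilon}$ affinely to $[a,b]$, extend it by the identity on the rest of $(0,\frac12]$, and extend the result to a symmetric map $\tau$. Since $Q$ is bi-Lipschitz on $[a,b]$, a multiple of $Q$ dominates $Q\circ\tau$. Moreover $\lambda Q+Q\circ\tau$ is nondecreasing for some $\lambda$ independent of $\theta$ and $\varepsilon$. By Lemma 5.3 it belongs to $\mathcal Q$.

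As $\varepsilon\to0$ we have $T_{\theta,\varepsilon}(s)\to\Lambda(\theta+2s)$ for $0<s<1$. The limit is uniform on $[0,1]$ when $\theta$ is uniform on $[0,2]$. Passing to the limit and averaging over $\theta$, we obtain $\lambda Q+Q_{a,b}\in\mathcal Q$. Here $Q_{a,b}$ is $Q$ with its values on $[a,b]$ and on $[1-b,1-a]$ replaced by their respective averages. By Lemma 5.3(b), $Q_{a,b}\in\mathcal Q$.

Letting $b\uparrow\frac12$ gives an element $Q_a\in\mathcal Q$ with positive jumps at $a$, $\frac12$ and $1-a$. Letting then $a\downarrow0$ gives $\chi\in\mathcal Q$.

Every step function is dominated by a positive combination of finitely many $Q_a$. Every odd step function with values $\pm1$ has the form $\chi\circ\tau$ with $\tau$ symmetric, so it lies in $\mathcal H$. These functions span the odd step functions. In the totally free case the same argument applies to all step functions with values $\pm1$ and mean zero. Together with the constants, their span contains all step functions with rational jump points. We conclude by Lemma 5.3(b) and closedness. $\square$

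*Proof of Proposition 5.1.* Let $f_1,\dots,f_d\in L^2(0,1)$ be atomless, with $f_1$ strictly increasing. In the first case take them all odd. Each $f_j$ is the composition of its quantile function $q_j$ with its rank. By Lemma 5.4 we have $q_j\in\mathcal Q$, and the rank is admissible.

Put $Y=f_1(U)e_1$. By (4.4), $Y+tf_j(U)e_j\in\mathcal C$ for $j\ge2$ and $t\ge0$. Hence $\sum_{j\ge2}f_j(U)e_j\in D(Y)$. Since $N_{q_j}(f_j)=f_j$, Lemmas 4.3 and 4.4 give $\sum_jf_j(U)e_j\in\mathcal C$.

A uniform law on finitely many points, listed by increasing first coordinate, is the law of $(g_1,\dots,g_d)(U)$ for step functions $g_j$ with $g_1$ nondecreasing. If the points are $\pm x_1,\dots,\pm x_n$, the $g_j$ can be taken odd. Choosing $f_j=g_j+\varepsilon Q$ and letting $\varepsilon\to0$ shows that the law belongs to $\mathcal C$. The proposition follows by density and translation invariance. $\square$

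## 6. On the effect of a single additional law

Call a real variable *conforming* if its quantile function lies in $\operatorname{span}(1,Q)$. Call a random vector conforming if all its linear marginals are. If $\phi$ is the characteristic function of $Q(U)$, then a centered conforming vector with covariance $\Sigma$ has characteristic function $\phi(\sqrt{s\cdot\Sigma s})$. Its law is thus determined by $\Sigma$, and it is spherically symmetric when $\Sigma$ is the identity.

**6.1. Reduction to a plane.**

**Lemma 6.1.** *If $\mathcal M$ contains a non-conforming law, then $\mathcal C$ contains a non-conforming vector $Ge_1+He_2$, where $e_1,e_2$ are orthonormal and $G,H$ have quantile function $Q$. The same holds with "non-symmetric" in place of "non-conforming".*

*Proof.* Take a centered $X\in\mathcal M$ with a marginal $X_2=e_2\cdot X$ which is non-conforming, respectively non-symmetric. Choose a unit vector $e_1\perp e_2$ and put $X_1=e_1\cdot X$. Adding needles with quantile function $Q$ in the directions $e_1,e_2$ adds $Q$ to both quantile functions. So we may assume that $X_1,X_2$ are atomless, without losing the property of $X_2$.

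Put $G=N_Q(X_1)$. Below, $c$ ranges over the values for which $X_2+cG$ is atomless. These include $0$ and all but countably many reals. Set

$$H_c:=N_Q(X_2+cG),\qquad Y^c:=Ge_1+H_ce_2 .$$

We claim that $Y^c\in\mathcal C$. Adding a needle gives $X^n=X+\zeta_n(ne_1+ce_2)\in\mathcal M$, where $\zeta_n$ has quantile function $Q$ and is comonotone with $X_1+cX_2/n$. Then $(X,\zeta_n)\to(X,G)$ in $W_2$. Lemma 4.3, applied to $X^n/n^2$ with $Y=0$, $f_1=G$ and $f_2=X_2+cG$, proves the claim.

It remains to show that some $Y^c$ inherits the defect of $X_2$. We write $\Delta$ for differences between two independent copies of all the variables.

*Symmetry.* Suppose that every $Y^c$ is symmetric. Write $X_2=\varphi(H_0)$ with $\varphi$ nondecreasing, and put $X_2'=-\varphi(-H_0)$. Then $(G,X_2')$ has the law of $-(G,X_2)$. Therefore, with $H_c'=N_Q(X_2'+cG)$, the pairs $(G,H_c')$ and $(G,H_c)$ have the same law. Given $G$, both $H_c$ and $H'_c$ are nondecreasing functions of $H_0$, so they coincide.

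Thus $X_2+cG$ and $X_2'+cG$ are comonotone for a dense set of $c$. This forces $\Delta X_2/\Delta G=\Delta X_2'/\Delta G$ a.s. Both variables are centered, so $X_2=X_2'$, and $X_2$ is symmetric.

*Conformity.* Suppose that every $Y^c$ is conforming, and put $\rho_c=\mathbb E[GH_c]$. The law of $(G,H_c-\rho_cG)$ is invariant under a change of sign of the second coordinate. Hence $H_c$ is a function of $G$ if and only if $|\rho_c|=1$. Since $(G,H_c)$ and $(G,X_2)$ determine each other, this happens for all $c$ or for none.

In the first case $X_2+cG$ is a monotone function of $G$ for a dense set of $c$. Then $\Delta X_2/\Delta G$ is a.s. constant. So $X_2$ is a multiple of $G$ and is conforming.

In the second case put $W=(H_0-\rho_0G)/\sqrt{1-\rho_0^2}$. The vector $Z=(G,W)$ is spherically symmetric, and $X_2$ is a function of $Z$. Let $\theta_c=(\rho_c,\sqrt{1-\rho_c^2})$. The pairs $(G,H_c)$ and $(G,\theta_c\cdot Z)$ have the same law. Given $G$, their second coordinates are nondecreasing functions of $X_2$. Hence $H_c=\theta_c\cdot Z$.

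Write $X_2=a_1G+a_2W+h$, with $h$ orthogonal to $1,G,W$. The variable $X_2+cG$ is a nonconstant nondecreasing function of $\theta_c\cdot Z$. By reflection symmetry, its projection $(a_1+c)G+a_2W$ onto $\operatorname{span}(G,W)$ is a positive multiple of $\theta_c\cdot Z$. It follows that $a_2>0$, that the $\theta_c$ are distinct, and that $h$ is a function of $\theta_c\cdot Z$ for every $c$.

Choose two of the $\theta_c$ whose angle is an irrational multiple of $\pi$. As an element of $L^2(\operatorname{law}Z)$, the function $h$ is invariant under the reflections in both axes, hence under all rotations. So $h=h_1(|Z|)=h_2(\theta_0\cdot Z)$ for some functions $h_1,h_2$. Given $|Z|=r>0$, the variable $\theta_0\cdot Z$ has a positive density on $(-r,r)$, so $h_2=h_1(r)$ a.e. on that interval. These intervals overlap, and $Z\ne0$ a.s. Therefore $h$ is constant, hence zero, and $X_2$ is conforming. $\square$

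**6.2. Free pairs.** The next result is the only step which requires a third dimension.

**Proposition 6.2.** *Suppose that $\mathcal Q\not\subseteq\operatorname{span}(1,Q)$, or that $d\ge3$ and $\mathcal M$ contains a non-conforming law. Then all orthonormal pairs are free.*

*Proof.* First let $q\in\mathcal Q\setminus\operatorname{span}(1,Q)$, let $(u,v)$ be orthonormal, and put $Y=Q(U)u$. Add to $Y$ a needle with quantile function $tq$ in the direction $\pm v+\eta u$, and let $\eta\downarrow0$. This gives $Y\pm tq(U)v\in\mathcal C$, so $q(U)\in V(Y,v)$. The same holds for $Q(U)$, and Lemma 4.7 applies.

Under the second hypothesis, take $Y=Ge_1+He_2$ from Lemma 6.1 and a unit vector $e_3\perp e_1,e_2$. Add needles in the directions $\pm e_3+\eta e_1$ or $\pm e_3+\eta e_2$ and let $\eta\downarrow0$. As before, this shows that $G,H\in V(Y,e_3)$.

The unit vectors $u\in\operatorname{span}(e_1,e_2)$ for which $u\cdot Y$ is non-conforming form a nonempty open set. Choose one for which $u\cdot Y$ is also atomless. Both $u\cdot Y$ and $N_Q(u\cdot Y)$ lie in $V(Y,e_3)$, so $(u,e_3)$ is free by Lemma 4.7.

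Finally, let $(u,v)$ be any free pair and let $v'\perp u$ be a unit vector with $v'\cdot v>0$. Applying (4.2) to $Q(U)u+Q(\tau(U))v$, with the directions $u,v'$, shows that $(u,v')$ is free. The unit sphere of $u^\perp$ is connected, so repeated steps reach every unit vector $v'\perp u$. In the same way one can move $u$ while keeping $v$ fixed. Any pair $(u',v')$ is now reached through

$$(u,v)\to(u,w)\to(u',w)\to(u',v'),$$

where $w$ is a unit vector orthogonal to $u$ and $u'$. $\square$

**6.3. Totally free pairs.**

**Proposition 6.3.** *If $\mathcal S\subsetneq\mathcal M$, then all orthonormal pairs are totally free.*

*Proof.* Note that $\mathcal S\subseteq\mathcal C$, so $\mathcal Q$ contains all odd nondecreasing functions in $L^2$. Take a non-symmetric vector $Ge_1+He_2$ from Lemma 6.1. If $q$ is an odd nondecreasing step function close enough to $Q$, then $Z=N_q(G)e_1+N_q(H)e_2$ is still non-symmetric. It is centered and takes finitely many values, and $Z\in\mathcal C$ by (4.2).

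Let $u$ be a unit vector such that $x\mapsto u\cdot x$ separates the atoms of $Z$. Write $Z=z(U)$, where $z$ is a step function and $u\cdot z$ is nondecreasing. The even part of $z$ has mean zero and does not vanish identically. Small changes of $u$ do not change $z$. So, for a dense set of orthonormal pairs $(u,v)$, the even part $g$ of $v\cdot z$ is nonconstant. Total freeness passes to limits, so it suffices to treat such pairs.

Put $Y=Q(U)u$ and regard $K=K(Y,v)$ as a cone in $L^2(0,1)$. Adding a needle to $tZ$ in the direction $u$ gives $Y+tz(U)\in\mathcal C$. Hence $v\cdot z\in K$. Every odd function lies in $K$, because $\mathcal S\subseteq\mathcal C$. Consequently $g\in K$.

Let $f\in K$ be any even step function. Let $B,B'$ be disjoint finite unions of intervals, of equal positive measure and invariant under $s\mapsto1-s$. Suppose that $f$ is constant on each, with the larger value on $B$. We claim that

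$$\mathbf 1_B-\mathbf 1_{B'}\in K.\tag{6.1}$$

Put $E=(B\cup B')^c$ and take $R>2\|f\|_\infty$. The function $f+R\chi\mathbf 1_E\in K$ takes the upper half of its values exactly on $B\cup(E\cap(\frac12,1))$. Hence

$$N_\chi(f+R\chi\mathbf 1_E)=\mathbf 1_B-\mathbf 1_{B'}+\chi\mathbf 1_E .$$

This belongs to $K$ by (4.3). Subtracting the odd term proves (6.1).

Choose three such sets of equal measure: $B$ where $g$ is maximal, and disjoint $B',B''$ where $g$ is minimal. By (6.1), $\mathbf 1_B-\mathbf 1_{B'}\in K$. Applying (6.1) to this function gives $\mathbf 1_{B''}-\mathbf 1_{B'}\in K$. The roles of $B'$ and $B''$ can be exchanged, so $V(Y,v)$ contains a nonconstant even function. Lemma 4.7 concludes the proof. $\square$

**6.4. Proofs of the theorems.**

*Proof of Theorem 3.1.* Suppose first that $\mathcal M$ contains a non-conforming law. Propositions 6.2 and 5.1 give $\mathcal S\subseteq\mathcal M$. If the inclusion is strict, Propositions 6.3 and 5.1 give $\mathcal M=\mathcal W_2$. This covers the case of a non-symmetric $\xi$.

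Suppose now that all elements of $\mathcal M$ are conforming. Then $\xi$ is symmetric, and $Q$ is its standardized quantile function. Let $k$ be the largest rank of a covariance matrix in $\mathcal M$. Then $k\le\kappa$ and $\mathcal M\subseteq\mathcal E_k(\xi)$.

Let $X\in\mathcal M$ be centered, $v$ a unit vector and $s\ge0$. The quantile function of $s\,v\cdot X$ belongs to $\mathcal Q$, so adding a needle gives $(I+svv^\top)X\in\mathcal M$. Combined with contractions, this shows that $SX\in\mathcal M$ for every symmetric positive definite $S$.

These matrices generate a group containing all rotations. Indeed, in any plane, the rotation in the polar decomposition of $S_1S_2$ varies continuously, and it is nontrivial when $S_1,S_2$ do not commute. This yields all rotations of that plane. Thus every covariance of rank $k$ occurs in $\mathcal M$. By closedness and translation invariance, $\mathcal M=\mathcal E_k(\xi)$. $\square$

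*Proof of Theorem 3.2.* Either hypothesis gives $\mathcal Q\not\subseteq\operatorname{span}(1,Q)$. Apply Propositions 6.2, 5.1 and 6.3 as above. $\square$

*Proof of Theorem 3.6.* Let $c$ be the supremum of $F$ over the needles of $\xi$. We may assume $c<\infty$. For $\varepsilon>0$, the set $\mathcal M=\{F\le c+\varepsilon\}$ satisfies Assumption 4.1. If $F(\mu)<\infty$, convexity along the geodesic from $\delta_0$ to $\mu$ shows that $\mathcal M$ contains all sufficiently small dilates of $\mu$.

For $d\ge3$, it follows that $\mathcal M$ contains a non-symmetric law, so $\mathcal M=\mathcal W_2$ by Theorem 3.1. For $d=2$, the set $\mathcal M$ contains a positive dilate of every law. By (4.2) all pairs are totally free, and Proposition 5.1 gives $\mathcal M=\mathcal W_2$.

Letting $\varepsilon\to0$ proves the first equality. The second follows by taking $\xi$ Gaussian and using lower semicontinuity. $\square$

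## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 43(2):904–924, 2011.

[2] P. Aldrigo. On the closure under barycenters of location-scatter families with a normalized generator. arXiv:2610.32446, 2026.

[3] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán. Wide consensus aggregation in the Wasserstein space. Application to location-scatter families. *Bernoulli*, 24(4A):3147–3179, 2018.

[4] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[5] J. Backhoff-Veraguas, J. Fontbona, G. Rios, and F. Tobar. Bayesian learning with Wasserstein barycenters. arXiv:1805.10833, 2018.

[6] J. Backhoff-Veraguas, J. Fontbona, G. Rios, and F. Tobar. Stochastic gradient descent for barycenters in Wasserstein space. arXiv:2201.04232, 2022.

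[7] G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM Journal on Mathematical Analysis*, 41(6):2554–2576, 2010.

[8] K. Chen and Y. Zhang. Optimal transport and Wasserstein barycenter for radially contoured distributions. arXiv:2404.08383, 2024.

[9] R. G. Douglas. Contractive projections on an $L_1$ space. *Pacific Journal of Mathematics*, 15:443–462, 1965.

[10] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147:185–203, 1990.

[11] N. Gozlan, H. Malamut, and I. Waldspurger. Functional inequalities along Wasserstein geodesics. arXiv:2609.39252, 2026.

[12] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[13] T. Le Gouic and J.-M. Loubes. Existence and consistency of Wasserstein barycenters. *Probability Theory and Related Fields*, 168:901–917, 2017.

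[14] R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.

[15] F. Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. *Applied Mathematics Letters*, 58:152–158, 2016.

[16] A. Takatsu. Wasserstein geometry of Gaussian measures. *Osaka Journal of Mathematics*, 48:1005–1026, 2011.

[17] M. Zobel and A. Munk. Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633, 2026.

## Appendix A. Subspaces closed under monotone rearrangement

We prove Proposition 4.5. Let $P$ be the orthogonal projection onto $V$, and let $V_0$ consist of the elements of $V$ with mean zero. Since $1\in V$, the projection preserves means. For $f\in L^2(0,1)$ put

$$U_f(s):=|\{f<f(s)\}|+|\{t<s:f(t)=f(s)\}|,\qquad Nf:=Q\circ U_f .$$

The map $U_f$ is the pointwise limit of the ranks of $f+\varepsilon Q$, as $\varepsilon\downarrow0$ through values for which this function is atomless. Hence $U_f$ preserves measure, $Nf$ is comonotone with $f$, and $N_Q(f+\varepsilon Q)\to Nf$ in $L^2$. In particular $N$ maps $V$ into $V$.

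By the rearrangement inequality [12],

$$\Phi(f):=\langle Nf,f\rangle=\max\{\langle\zeta,f\rangle:\ \zeta\text{ has the law of }Q\},$$

and the maximizers are those $\zeta$ which are comonotone with $f$. Since $N(Pf)\in V$,

$$\Phi(Pf)=\langle N(Pf),f\rangle\le\Phi(f).\tag{A.1}$$

For $f$ with mean zero, write $Jf(s)=\int_s^1f$. The next proof adapts the classical argument that the range of a strictly positive projection is a lattice; compare [9].

**Lemma A.1.** *The linear space $JV_0$ is closed under taking positive parts.*

*Proof.* If $f$ is nondecreasing, then $\Phi(Pf)\le\Phi(f)=\langle Q,f\rangle=\langle Q,Pf\rangle$. So $Pf$ is comonotone with $Q$, that is, nondecreasing. For $h$ with mean zero, the condition $Jh\ge0$ means that $\langle h,f\rangle\ge0$ for all nondecreasing $f$. By self-adjointness, $P$ preserves this condition.

Let $f\in V_0$ and $h=f\mathbf 1_{\{Jf>0\}}$, so that $Jh=(Jf)_+$. Both $Jh$ and $J(h-f)$ are nonnegative. Hence $JPh\ge0$ and $JPh\ge Jf$, which gives $J(Ph-h)\ge0$. On the other hand,

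$$\int_0^1J(Ph-h)\,dQ=\langle Ph-h,Q\rangle=0 .$$

The integrand is continuous and $dQ$ has full support. Therefore $h=Ph\in V_0$. $\square$

For a set $A$ with $0<|A|<1$, let $D_Af=\mathbf 1_A(f-|A|^{-1}\int_Af)$. This is the orthogonal projection onto the space $L_0^2(A)$ of mean-zero functions supported on $A$. Call $A$ *good* if $D_AV\subseteq V$.

**Lemma A.2.** *Suppose that $A$ is a level set of some $g\in V$, with $0<|A|<1$, and that all other level sets of $g$ are null. Then $A$ is good.*

*Proof.* Let $\zeta$ have the law of $Q$ and agree with $Ng$ outside $A$. Then $\langle P\zeta,g\rangle=\Phi(g)$, and $\langle P\zeta,f\rangle\le\Phi(f)$ for all $f$ by (A.1). For $h$ vanishing on $A$ and $\varepsilon>0$ it follows that

$$\varepsilon\langle P\zeta,h\rangle\le\Phi(g+\varepsilon h)-\Phi(g)\le\varepsilon\langle N(g+\varepsilon h),h\rangle .$$

Outside $A$ we have $U_{g+\varepsilon h}\to U_g$ pointwise as $\varepsilon\to0$. The functions $N(g+\varepsilon h)$ all have the same law, so they converge to $\zeta$ in $L^2(A^c)$. Thus $\langle P\zeta,h\rangle\le\langle\zeta,h\rangle$. Using both $h$ and $-h$, we obtain $P\zeta=\zeta$ outside $A$.

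Consequently $P$ maps the difference of two such functions $\zeta$ into $L_0^2(A)$. These differences span a dense subspace of $L^2_0(A)$. Indeed, a function orthogonal to all of them has equal integrals against the comonotone and the antimonotone arrangement of the values of $Ng$ on $A$, and so is constant on $A$. Hence $P$ leaves $L_0^2(A)$ invariant and commutes with $D_A$. $\square$

*Proof of Proposition 4.5.* Assume that some $f\in V_0$ is not a multiple of $Q$. Since $JQ>0$ on $(0,1)$, the ratio $Jf/JQ$ is continuous and nonconstant. Choose $t$ strictly between its infimum and its supremum such that $f-tQ$ is atomless. By Lemma A.1, $(f-tQ)\mathbf 1_{\{Jf>tJQ\}}\in V$. By Lemma A.2 its zero set is good. So good sets exist. The complement of a good set $A$ is also good, by Lemma A.2 applied to $D_AQ$.

We shall change variables as follows. If $g\in V$ and $U_g$ is invertible modulo null sets, then $V^g:=\{\varphi:\varphi\circ U_g\in V\}$ satisfies the hypotheses of the proposition. The map $U_g$ carries good sets of $V$ to good sets of $V^g$.

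*Case 1: $\mathbf 1_A\in V$ for some good set $A$.* Take $g=-\mathbf 1_A$. Then $U_g$ is invertible and maps $A$ onto an interval $(0,a)$, so $D_{(0,a)}Q\in V^g$. Put $c(x)=JQ(x)/x$, which is positive and strictly decreasing. We have

$$J(D_{(0,x)}Q)(s)=\big(JQ(s)-s\,c(x)\big)_+ .$$

For $x<a$ and $t=1-c(a)/c(x)$, the positive part of $J(D_{(0,a)}Q-tQ)$ equals $(1-t)J(D_{(0,x)}Q)$. By Lemma A.1, $D_{(0,x)}Q\in V^g$ for all $x\le a$.

These functions span a dense subspace of $L^2_0(0,a)$. Suppose that $h$ is orthogonal to them, and let $m(x)=x^{-1}\int_0^xQ$. Then $\int_0^xhQ=m(x)\int_0^xh$. Differentiating, and using $m'=(Q-m)/x$ and $Q>m$, gives $h(x)=x^{-1}\int_0^xh$ a.e. So $h$ is constant on $(0,a)$.

Thus $L_0^2(A)\subseteq V$. The same argument applies to $A^c$. Since also $\mathbf 1_A,\mathbf 1_{A^c}\in V$, we get $V=L^2(0,1)$.

*Case 2: no good set has its indicator in $V$.* For $A$ good and $f\in V_0$, the function $f-D_Af-D_{A^c}f\in V_0$ is constant on $A$ and on $A^c$, so it vanishes. Therefore

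$$\int_Af=0\qquad\text{for all }f\in V_0\text{ and all good }A.\tag{A.2}$$

Fix a good set $A$ and take $g=D_{A^c}Q$. Then $U_g$ is invertible and maps $A$ increasingly onto an interval. By (A.2) applied to $Ng$, the integral of $Q$ over that interval is zero. The interval is therefore of the form $(a,1-a)$, and $Q\mathbf 1_{(a,1-a)}\in V^g$. Now

$$J(Q\mathbf 1_{(x,1-x)})=(JQ-JQ(x))_+ .$$

For $x\in(a,\frac12)$, apply Lemma A.1 to $Q\mathbf 1_{(a,1-a)}-tQ$ with $t=1-JQ(a)/JQ(x)$. It gives $Q\mathbf 1_{(x,1-x)}\in V^g$. The closed span of these functions consists of all odd functions supported on $(a,1-a)$.

Let $\iota$ be the measure-preserving involution which maps each of $A$ and $A^c$ onto itself and reverses the order on each. The preceding argument, applied to both sets, shows that $V$ contains every $f$ with $f\circ\iota=-f$.

Choose an atomless function $f$ with this property. If $B$ is $\iota$-invariant and $0<|B|<1$, then Lemma A.2 applied to $f\mathbf 1_{B^c}$ shows that $B$ is good. By (A.2), every element of $V_0$ has integral zero over every $\iota$-invariant set. Hence

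$$V_0=\{f\in L^2(0,1):f\circ\iota=-f\}.$$

In particular $Q\circ\iota=-Q$. Since $Q$ is odd and strictly increasing, $\iota(s)=1-s$ a.e. Thus $V_0$ is the space of odd functions. $\square$
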